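\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cone}{\mathcal{S}_+}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\eps}{\epsilon}
\newcommand{\half}{\tfrac12}

\title{Adaptive Regularization with a Log-Determinant\\ and Instance-Optimal Online Regression}
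\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The AdaReg theorem of Gupta, Koren and Singer bounds regret in terms of $\min_H\{G\bullet H+\Phi(H)\}$ and a stability term, where $G$ is the sum of the outer products of the gradients. We show that for $\beta$-exp-concave losses, $G\bullet H$ can be replaced by the smaller quantity $\beta^{-1}\log\det(I+\beta HG)$, for every class of preconditioners and every potential $\Phi$. We then prove that the operator monotonicity which controls the stability term survives this replacement. The resulting bounds are never worse than those of AdaGrad and one-sided Shampoo, and can be $O(\log T)$ when the bounds of both AdaGrad and optimally tuned Online Newton Step are $\Omega(\sqrt T)$. For online least squares on any $\ell_r$ ball with $2\le r\le\infty$, or any product of Euclidean balls, they are optimal on every instance: for each sequence of features, they are within a universal constant of the minimax regret of a learner who is given that sequence in advance.
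\end{abstract}

\section{Introduction}

Online convex optimization \citep{zinkevich} is a game played over a closed convex set $\cX\subseteq\R^d$. In round $t$ the learner commits to $x_t\in\cX$, pays $f_t(x_t)$ for a convex function $f_t$ chosen by an adversary, and observes $g_t=\nabla f_t(x_t)$. Its performance against a point $u\in\cX$ is measured by the regret
\[
R_T(u)=\sum_{t=1}^T f_t(x_t)-\sum_{t=1}^T f_t(u).
\]

Adaptive methods fit a preconditioner to the matrix $G_t=G_0+\sum_{s\le t}g_sg_s\tr$. \citet{gks} unified these methods in a single algorithm, AdaReg, whose preconditioner $H_t$ minimizes $G_t\bullet H+\Phi(H)$ over a class $\cH$ of positive definite matrices. Their main theorem states that
\begin{equation}\label{eq:gks}
R_T(u)\le\frac12\min_{H\in\cH}\{G_T\bullet H+\Phi(H)-\Phi(H_0)\}+\frac12\sum_{t=1}^T\Delta_t(u),
\end{equation}
where $\Delta_t(u)=\norm{x_t-u}^2_{H_t^{-1}}-\norm{x_{t+1}-u}^2_{H_t^{-1}}$. The last sum, the stability term, has to be bounded separately, and this has been done for two kinds of potentials.

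Trace potentials give AdaGrad \citep{duchi,mcmahan}. \citet{xie} and \citet{kovalev25} bounded the stability term whenever $\cH$ comes from a matrix algebra. This covers scalar, diagonal and full-matrix AdaGrad, as well as one-sided Shampoo \citep[see also][]{an}. \citet{jiang} and \citet{kovalev26} obtained bounds of the same order without projections. These methods learn the best regularizer in the class, but their bounds do not benefit from exp-concavity.

The potential $-\beta^{-1}\log\det H$ gives the Online Newton Step (ONS) of \citet{hak}. As in \citet{gks}, we call $f_t$ \emph{$\beta$-exp-concave} if
\begin{equation}\label{eq:exp}
f_t(x)-f_t(u)\le\nabla f_t(x)\cdot(x-u)-\tfrac\beta2\big(\nabla f_t(x)\cdot(x-u)\big)^2\qquad\text{for all }x,u\in\cX.
\end{equation}
The case $\beta=0$ is convexity. On a domain of Euclidean diameter $b$, the regret of ONS is of order at most
\begin{equation}\label{eq:ons}
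\lambda b^2+\beta^{-1}\log\det(I+\beta G_T/\lambda).
\end{equation}
Bounds of this kind go back to \citet{vovk} and \citet{azoury}, and have been refined in several directions \citep{luo,metagrad,calandriello,cutkosky}. They exploit curvature, but the regularizer $\lambda I$ has a fixed shape. One scalar can be tuned online, as \citet{bhr} did for strongly convex losses, or by aggregating over a grid. Aggregating over a grid of diagonal matrices already adds a term of order $d/\beta$.

In this paper we learn a structured regularizer and exploit curvature at the same time, with no such term. We replace the inner product in \eqref{eq:gks} by
\[
L_\beta(H,G)=\beta^{-1}\log\det(I+\beta HG)\ \le\ G\bullet H=L_0(H,G).
\]
Theorem~\ref{thm:main} does so for all $\cH$ and $\Phi$, by the follow-the-leader argument of \citet{gks}. The difficulty is the stability term, because the minimizer no longer has a closed form and, even for diagonal $H$, couples all coordinates. We show that it is a fixed point of the AdaReg map, and deduce that it inherits operator monotonicity from that map (Theorem~\ref{thm:mono}). For every class treated by \citet{xie} this gives, up to an arbitrarily small additive term,
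\begin{equation}\label{eq:headline}
R_T(u)\le\min_{H\in\cH}\Big\{\frac1\beta\log\det(I+\beta HG_T)+\frac{D^2}{2}\Tr(H^{-1})\Big\},
\end{equation}
where $D$ is the diameter of $\cX$ in the norm associated with $\cH$. At $\beta=0$ this is their bound, with the same constant. For the potentials $\Tr(H^{-q})$ with $q>1$ we remove the stability term altogether, even on unbounded domains. We also show how to dispense with knowledge of $\beta$.

Our last result says that these bounds cannot be improved on any instance, for a broad family of domains. On the cube, the bound of diagonal AdaGrad is the empirical Rademacher complexity up to a constant, and \citet{zigzag} obtained guarantees in terms of this complexity for UMD norms. For the square loss that benchmark can be far too large. The natural one is the minimax regret when the features are known in advance \citep{fixeddesign}. Theorem~\ref{thm:opt} shows that our algorithms attain it up to a universal constant, for every sequence of features, on all $\ell_r$ balls with $r\ge2$ and all products of Euclidean balls. To our knowledge, neither this nor \eqref{eq:headline} was known even for the cube.

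\paragraph{Notation.}
We write $\cone$ for the positive definite $d\times d$ matrices, $A\bullet B=\Tr(A\tr B)$, and $\norm x_A^2=x\tr Ax$. The Euclidean norm is $\norm x$. The Schatten $q$-norm is $\norm A_q$, so $\norm A_\infty$ is the spectral norm. A map between sets of symmetric matrices is \emph{monotone} if it preserves $\preceq$. The function $L_\beta$ is nondecreasing in each of its two arguments. We set
\[
\ell_t^\beta(x)=g_t\cdot(x-x_t)+\tfrac\beta2\big(g_t\cdot(x-x_t)\big)^2,\qquad R_T^\beta(u)=-\sum_{t=1}^T\ell^\beta_t(u).
\]
Our bounds on $R_T^\beta(u)$ hold for arbitrary vectors $g_t$, and \eqref{eq:exp} implies $R_T(u)\le R_T^\beta(u)$. The classical facts (F1)--(F7) that we use are listed in Appendix~\ref{app}.

\section{Log-Determinant Adaptive Regularization}

Our algorithm, AdaDet, is shown below. Its metric $M_t$ has two parts: the accumulated curvature $\beta G_t$, and a regularizer $H_t^{-1}$ learned from the class. We assume that the minima in step (2) are attained, and define $H_0$ and $M_0$ by the same rules.

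\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
\textbf{AdaDet.} Parameters: $\beta\ge0$, $\cH\subseteq\cone$, $\Phi:\cH\to\R$, $x_1\in\cX$, $G_0\in\cone$.\\
For $t=1,2,\dots$:
\begin{enumerate}[nosep,label=(\arabic*)]
\item Play $x_t$, observe $g_t$, and set $G_t=G_{t-1}+g_tg_t\tr$.
\item Choose $H_t\in\argmin_{H\in\cH}\{L_\beta(H,G_t)+\Phi(H)\}$.
\item Set $M_t=H_t^{-1}+\beta G_t$.
\item Set $x_{t+1}=\argmin_{x\in\cX}\{g_t\cdot x+\half\norm{x-x_t}^2_{M_t}\}$.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{theorem}\label{thm:main}
For every $\cH$, $\Phi$, $\beta\ge0$ and $u\in\cX$, AdaDet satisfies
\[
R_T^\beta(u)\le\frac12\min_{H\in\cH}\{L_\beta(H,G_T)+\Phi(H)-\Phi(H_0)\}+\frac12\sum_{t=1}^T\Delta_t(u)+\frac\beta2\norm{x_1-u}^2_{G_0}.
\]
\end{theorem}

At $\beta=0$ the algorithm is AdaReg and the bound is \eqref{eq:gks}. In our applications $G_0$ can be taken arbitrarily small, so the last term is negligible. The proof uses the following two known lemmas, which are also Lemmas 2 and 3 of \citet{gks}.

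\begin{lemma}[\citealp{kalai}]\label{lem:btl}
If $H_t$ minimizes $\sum_{s=0}^t\psi_s$ for $t=0,\dots,T$, then $\sum_{t=0}^T\psi_t(H_t)\le\sum_{t=0}^T\psi_t(H_T)$.
\end{lemma}

\begin{lemma}\label{lem:omd}
For any $M_t\in\cone$ and $u\in\cX$, step (4) satisfies
\[
2g_t\cdot(x_t-u)\le\norm{x_t-u}_{M_t}^2-\norm{x_{t+1}-u}_{M_t}^2+\norm{g_t}_{M_t^{-1}}^2.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $G\succeq0$ and $M=H^{-1}+\beta(G+gg\tr)$ we have
\begin{equation}\label{eq:step}
\norm g^2_{M^{-1}}\le L_\beta(H,G+gg\tr)-L_\beta(H,G).
\end{equation}
This is an equality for $\beta=0$. For $\beta>0$ the right side equals $-\beta^{-1}\log(1-\beta\norm g^2_{M^{-1}})$, and $-\log(1-z)\ge z$.

Apply Lemma~\ref{lem:btl} with $\psi_0=L_\beta(\cdot,G_0)+\Phi$ and $\psi_t=L_\beta(\cdot,G_t)-L_\beta(\cdot,G_{t-1})$. By \eqref{eq:step} and $L_\beta\ge0$,
\begin{equation}\label{eq:grads}
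\sum_{t=1}^T\norm{g_t}^2_{M_t^{-1}}\le\sum_{t=1}^T\psi_t(H_t)\le L_\beta(H_T,G_T)+\Phi(H_T)-\Phi(H_0).
\end{equation}
Now sum Lemma~\ref{lem:omd} over $t$. In the distance terms, the part $H_t^{-1}$ of $M_t$ contributes $\sum_t\Delta_t(u)$. The part $\beta G_t$ contributes $\beta$ times
\[
\sum_{t=1}^T\big(\norm{x_t-u}^2_{G_t}-\norm{x_{t+1}-u}^2_{G_t}\big)\le\norm{x_1-u}^2_{G_0}+\sum_{t=1}^T\big(g_t\cdot(x_t-u)\big)^2.
\]
Moving the last sum to the left side and dividing by two proves the claim.
\end{proof}

\subsection{Monotone regularization}

From now on we work with $A=H^{-1}$, and write $A_t=H_t^{-1}$, $\cA=\{H^{-1}:H\in\cH\}$ and $\varphi(A)=\Phi(A^{-1})$. Call $(\cH,\Phi)$ \emph{regular} if $\cA$ is nonempty, convex and relatively closed in $\cone$, and $\varphi$ is convex, continuous, bounded below, and tends to infinity with $\norm A_\infty$. For $G\in\cone$ let
\[
V_\beta(G)=\min_{A\in\cA}\{L_\beta(A^{-1},G)+\varphi(A)\},
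\]
and let $P_\beta(G)$ be the minimizer. Thus $P_0$ is the map used by AdaReg. The known bounds on the stability term rest on the monotonicity of $P_0$.

\begin{theorem}\label{thm:mono}
Let $(\cH,\Phi)$ be regular. If $P_0$ is monotone, then so is $P_\beta$ for every $\beta\ge0$.
\end{theorem}

The proof rests on the observation that AdaDet acts as AdaReg would on the damped gradient matrix
\[
K(A,G)=(G^{-1}+\beta A^{-1})^{-1}.
\]
This matrix is monotone in both arguments and satisfies $K(A,G)\preceq G$.

\begin{lemma}\label{lem:fix}
For a regular pair, $P_\beta(G)$ exists and is unique. A matrix $A\in\cA$ equals $P_\beta(G)$ if and only if $A=P_0(K(A,G))$.
\end{lemma}

\begin{proof}
The function $F(A)=L_\beta(A^{-1},G)$ is nonnegative and tends to infinity as $\lambda_{\min}(A)\to0$. Hence $F+\varphi$ has compact sublevel sets in $\cA$, and a minimizer exists.

For $\beta>0$ we have $\beta F(A)=\log\det(A+\beta G)-\log\det A$. With $X=A^{-1}$ and $Y=(A+\beta G)^{-1}$, its second derivative in a symmetric direction $E\ne0$ is
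\[
\Tr(XEXE)-\Tr(YEYE)=\Tr\big((X-Y)E(X+Y)E\big)>0,
\]
since $X\succ Y\succ0$. For $\beta=0$ the second derivative of $F$ is $2\Tr(GXEXEX)>0$. So $F$ is strictly convex. The minimizer is therefore unique, and it is characterized by
\begin{equation}\label{eq:foc}
\nabla F(A)\bullet(A'-A)+\varphi(A')-\varphi(A)\ge0\qquad\text{for all }A'\in\cA.
\end{equation}
The Woodbury identity gives $Y=X-\beta XK(A,G)X$, so $\nabla F(A)=-A^{-1}K(A,G)A^{-1}$. This is also the gradient at $A$ of the function $A'\mapsto K(A,G)\bullet(A')^{-1}$. Thus \eqref{eq:foc} is precisely the condition for $A=P_0(K(A,G))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mono}]
Let $G\preceq G'$. Put $B_0=P_\beta(G)$ and $B_{j+1}=P_0(K(B_j,G'))$. By Lemma~\ref{lem:fix},
\[
B_1=P_0(K(B_0,G'))\succeq P_0(K(B_0,G))=B_0.
\]
The iteration map is monotone, so $B_{j+1}\succeq B_j$ for all $j$. Also $B_{j+1}\preceq P_0(G')$. Hence $B_j$ converges to some $B\succeq B_0$, which lies in $\cA$. For each $A'\in\cA$, pass to the limit in
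\[
K(B_j,G')\bullet B_{j+1}^{-1}+\varphi(B_{j+1})\le K(B_j,G')\bullet(A')^{-1}+\varphi(A').
\]
This gives $B=P_0(K(B,G'))$, so $B=P_\beta(G')$ by Lemma~\ref{lem:fix}.
\end{proof}

\subsection{Structured regularization}\label{sec:struct}

Let $\cK$ be a linear space of symmetric matrices that contains $I$ and is closed under squaring. The symmetric elements of any matrix algebra containing $I$ form such a space, so this includes the well-structured classes of \citet{xie}. Examples are the scalar matrices, the diagonal matrices, all symmetric matrices, and the matrices $B\otimes I$ of one-sided Shampoo.

We recall their basic properties. By polarization, $\cK$ is closed under $(A,B)\mapsto AB+BA$. It therefore contains every polynomial in any of its elements, and so every function of that element. Let $\Pi$ be the orthogonal projection onto $\cK$. If $G\succeq0$ and $N\in\cK$ is the negative part of $\Pi(G)$, then $0\le G\bullet N=\Pi(G)\bullet N=-N\bullet N$. Hence $\Pi$ is monotone. Since $\Pi(I)=I$, it maps $\cone$ into itself.

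In the rest of the paper we take $G_0=\eps I$ with $\eps>0$, and
\[
\cH=\cA=\cK\cap\cone,\qquad\varphi(A)=\frac\kappa q\Tr(A^q),\qquad q\ge1,\ \kappa>0.
\]
This pair is regular. Since $G\bullet A^{-1}=\Pi(G)\bullet A^{-1}$, differentiation gives $P_0(G)=(\Pi(G)/\kappa)^{1/(q+1)}$, which is monotone by (F1). Theorem~\ref{thm:mono} and Lemma~\ref{lem:fix} now give
\begin{equation}\label{eq:fixed}
A_0\preceq A_1\preceq A_2\preceq\cdots,\qquad\kappa A_t^{q+1}=\Pi\big(K(A_t,G_t)\big).
\end{equation}
Take the inner product of the last equation with $A_t^{-1}$. If $\lambda_j$ are the eigenvalues of $A_t^{-1}G_t$, we get $q\varphi(A_t)=\sum_j\lambda_j/(1+\beta\lambda_j)\le L_\beta(A_t^{-1},G_t)$. In particular,
\begin{equation}\label{eq:half}
\varphi(A_t)\le\half V_\beta(G_t).
\end{equation}

Unlike in ONS, there is no penalty for a small $\eps$. The function $L_\beta(H,\cdot)$ is concave with gradient at most $H$, so for every $G\succeq0$,
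\begin{equation}\label{eq:eps}
L_\beta\big((A+\sqrt\eps I)^{-1},G+\eps I\big)\le L_\beta(A^{-1},G)+d\sqrt\eps.
\end{equation}

Equation \eqref{eq:fixed} can be solved by iterating $\Theta(A)=(\Pi(K(A,G_t))/\kappa)^{1/(q+1)}$, starting from $A_{t-1}$. For $c\ge1$ we have $K(cA,G)\preceq cK(A,G)$. Hence $A\preceq A_t\preceq cA$ implies $\Theta(A)\preceq A_t\preceq\sqrt c\,\Theta(A)$, and each iteration halves $\log c$.

For diagonal $\cK$ and $q=1$, the entries of $A_t$ are, up to scaling, regularized $\ell_1$ Lewis weights of the columns of the matrix with rows $g_1,\dots,g_t$. The iteration is then that of \citet{cohenpeng}. Monotone fixed-point iterations of this type also appear in power control \citep{yates}, and fitting a diagonal regularizer through a log-determinant is familiar from sparse Bayesian learning \citep{tipping}.

\section{AdaDet $\Rightarrow$ AdaGrad and Online Newton Step}

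Let $p\in(1,\infty]$ be conjugate to $q$, and let $r=2p$. The norm associated with $\cK$ and $q$ is given by
\[
\norm u_{(r)}^2=\norm{\Pi(uu\tr)}_p=\max\{u\tr Au:\ A\in\cK,\ A\succeq0,\ \norm A_q\le1\}.
\]
For diagonal $\cK$ it is the $\ell_r$ norm. For one-sided Shampoo it is a multiple of the Schatten $r$-norm.

\subsection{The trace potential}

Suppose that $\cX$ has diameter $D>0$ in $\norm\cdot_{(\infty)}$ and Euclidean diameter $b$.

\begin{theorem}\label{thm:trace}
With $q=1$ and $\kappa=D^2/2$, AdaDet satisfies, for all $u\in\cX$,
\[
R_T^\beta(u)\le\min_{A\in\cA}\Big\{L_\beta(A^{-1},G_T)+\frac{D^2}2\Tr A\Big\}+\frac{\beta\eps b^2}2.
\]
\end{theorem}

\begin{proof}
If $E\in\cK$ and $E\succeq0$, then $\norm{x_t-u}_E^2\le D^2\Tr E$. By \eqref{eq:fixed} this applies to $E=A_t-A_{t-1}$, so
\[
\sum_{t=1}^T\Delta_t(u)\le\norm{x_1-u}^2_{A_1}+\sum_{t=2}^T\norm{x_t-u}^2_{A_t-A_{t-1}}\le D^2\Tr A_T=2\varphi(A_T).
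\]
By \eqref{eq:half} this is at most $V_\beta(G_T)$. Substitute in Theorem~\ref{thm:main} and use $\Phi(H_0)\ge0$.
\end{proof}

Replacing $L_\beta$ by the larger $L_0$ turns the minimum into $\sqrt2D\Tr(\Pi(G_T)^{1/2})$, the bound of \citet{gks} and \citet{xie}. For scalar $\cK$, the choice $A=\lambda I$ gives \eqref{eq:ons} with the best $\lambda$ in hindsight. The same holds for diagonal $\cK$ on a cube, where $dD^2=b^2$. Section~\ref{sec:opt} has an example in which the new bound is exponentially smaller than both.

\subsection{Power potentials: removing the stability term}

For $q>1$, the sum $\sum_t\norm{A_t-A_{t-1}}_q$ does not telescope, and the argument above does not give a bound in terms of $\norm\cdot_{(r)}$. We therefore change step (4). By (F2),
\begin{equation}\label{eq:psi}
\Psi(u):=\frac{\kappa^{1-p}}p\norm u_{(r)}^r=\max_{E\in\cK,\,E\succeq0}\{u\tr Eu-\varphi(E)\},
\end{equation}
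where $\varphi$ is extended to singular matrices by the same formula. In particular $\Psi$ is convex. For $t\ge0$, let $x_{t+1}$ minimize over $\cX$ the function
\begin{equation}\label{eq:ftrl}
F_t(x)=\sum_{s=1}^t\ell^\beta_s(x)+\half\norm x^2_{A_t+\beta\eps I}+\Psi(x).
\end{equation}

\begin{theorem}\label{thm:power}
Let $q>1$, and let $\cX$ be closed and convex, possibly unbounded. With the update \eqref{eq:ftrl}, for all $u\in\cX$,
\[
R_T^\beta(u)\le\frac74\min_{A\in\cA}\{L_\beta(A^{-1},G_T)+\varphi(A)\}+\frac32\Psi(u)+\frac{\beta\eps}2\norm u^2.
\]
\end{theorem}

\begin{proof}
For $m=(x+y)/2$ and $h=(x-y)/2$ we have $(xx\tr+yy\tr)/2=mm\tr+hh\tr$. Convexity and superadditivity of $\Tr(B^p)$, from (F2) and (F3), give the Clarkson-type inequality
\[
\Psi(x)+\Psi(y)\ge2\Psi(m)+2\Psi(h).
\]
If $\xi\in\partial\Psi(y)$, then $\Psi(m)\ge\Psi(y)+\xi\cdot h$. Therefore
\begin{equation}\label{eq:uc}
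\Psi(x)\ge\Psi(y)+\xi\cdot(x-y)+2\Psi(h).
\end{equation}

Fix $x\in\cX$ and put $z=x-x_t$. The function $F_{t-1}-\Psi$ is quadratic with Hessian $M_{t-1}$. The optimality condition for $x_t$ and \eqref{eq:uc} give
\[
F_{t-1}(x)\ge F_{t-1}(x_t)+\half\norm z^2_{M_{t-1}}+2\Psi(z/2).
\]
By \eqref{eq:fixed}, $E_t=A_t-A_{t-1}$ is positive semidefinite. It is thus admissible in \eqref{eq:psi}, so $2\Psi(z/2)\ge\half\norm z_{E_t}^2-2\varphi(E_t)$. For the same reason $F_t\ge F_{t-1}+\ell_t^\beta$. As $M_t=M_{t-1}+E_t+\beta g_tg_t\tr$, we obtain
\[
F_t(x)-F_{t-1}(x_t)\ge g_t\cdot z+\half\norm z^2_{M_t}-2\varphi(E_t)\ge-\half\norm{g_t}^2_{M_t^{-1}}-2\varphi(E_t).
\]
Take $x=x_{t+1}$ and sum over $t$. Inequality \eqref{eq:grads} does not depend on how the iterates are chosen, $\sum_t\varphi(E_t)\le\varphi(A_T)$ by (F3), and $F_0\ge0$. Hence
\[
F_T(u)\ge F_T(x_{T+1})\ge-\half V_\beta(G_T)-2\varphi(A_T).
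\]
On the other hand, \eqref{eq:psi} gives $\norm u_{A_T}^2\le\varphi(A_T)+\Psi(u)$, so
\[
F_T(u)\le-R_T^\beta(u)+\half\varphi(A_T)+\tfrac32\Psi(u)+\tfrac{\beta\eps}2\norm u^2.
\]
Combine the last two displays and apply \eqref{eq:half}.
\end{proof}

On a bounded domain, $\kappa$ can be tuned by doubling.

\begin{corollary}\label{cor:tuned}
Let $q>1$, and let $\cX$ lie in the unit ball of $\norm\cdot_{(r)}$. For all sufficiently small $\eps$, depending only on $\beta$ and $\cX$, there is an algorithm such that for all $T$ and $u\in\cX$,
\[
R_T^\beta(u)\le20\,C_T,\qquad\text{where }C_t=\min_{A\in\cA}\{L_\beta(A^{-1},G_t)+\norm A_q\}.
\]
\end{corollary}

\begin{proof}
The numbers $C_t$ are positive and nondecreasing. For $\beta>0$, distinguishing whether $\norm A_q\le\sqrt\eps$ shows that $C_0\ge\beta^{-1}\log(1+\beta\sqrt\eps)$. So for small $\eps$ we have $\beta\eps\norm u^2\le C_0$ on $\cX$.

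We work in epochs. An epoch that begins after round $\tau$, initially $\tau=0$, sets $v=2C_\tau$ and starts the algorithm of Theorem~\ref{thm:power} afresh with $\kappa=v^{1-q}$. Its closing round is the first $t$ with $C_t>v$.

Consider the rounds of an epoch other than its closing round, and let $s\le T$ be the last of them. Their gradient matrix is at most $G_s$. The matrix $A$ attaining $C_s\le v$ has $\norm A_q\le v$, so $\varphi(A)\le\norm A_q$. Also $\Psi(u)\le\kappa^{1-p}=v$. By Theorem~\ref{thm:power}, these rounds contribute at most $(\frac74+\frac32+\frac14)v\le4v$.

For a closing round $t$, let $A$ attain $C_t$ and put $M=A+\beta g_tg_t\tr$. By \eqref{eq:step} with $G=0$,
\[
-\ell_t^\beta(u)\le\half\norm{x_t-u}_A^2+\half\norm{g_t}^2_{M^{-1}}\le2\norm A_q+\half L_\beta(A^{-1},g_tg_t\tr)\le2C_t,
\]
which is the next value of $v$. Successive values of $v$ at least double and never exceed $2C_T$, so they sum to at most $4C_T$. The total is at most five times this sum.
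\end{proof}

\subsection{Unknown curvature}

Theorem~\ref{thm:trace} can be combined with the master algorithm of MetaGrad \citep{metagrad}. This gives a bound for arbitrary convex losses in which $\beta$, too, is chosen in hindsight.

\begin{corollary}
In the setting of Theorem~\ref{thm:trace}, suppose that $|g_t\cdot(x-x')|\le B$ for all $x,x'\in\cX$, and let $T\ge2$ and $J=\lceil\log_2T\rceil$. There is an algorithm, given $B$ and $T$, such that for all $u\in\cX$ and all $\beta\in(0,1/B]$,
\[
R_T(u)\le\frac\beta2\sum_{t=1}^T\big(g_t\cdot(x_t-u)\big)^2+\frac92V_\beta(G_T)+\frac{4\log(2J)}\beta+\frac{\beta\eps b^2}2.
\]
\end{corollary}

\begin{proof}
By convexity it suffices to bound $R_T^\beta(u)$ by the last three terms. Let $\beta_j=2^{-j}/B$ for $1\le j\le J$. On $\cX$, the function $\ell_t^{\beta_j}$ has Hessian $\beta_jg_tg_t\tr$ and gradient $\zeta g_t$ with $\zeta\in[\frac12,\frac32]$. It therefore satisfies \eqref{eq:exp} with parameter $4\beta_j/9$. Run a copy of AdaDet with this parameter on these functions, and call its iterates $x_t^j$. Its gradient matrix is at most $\frac94G_T$, and $L_{4\beta_j/9}(H,\frac94G)=\frac94L_{\beta_j}(H,G)$. Hence
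\[
\sum_t\big(\ell_t^{\beta_j}(x_t^j)-\ell_t^{\beta_j}(u)\big)\le\tfrac94V_{\beta_j}(G_T)+\half\beta_j\eps b^2.
\]

Let $w_t^j=\exp\big(-\frac{\beta_j}2\sum_{s<t}\ell_s^{\beta_j}(x_s^j)\big)$, and play the average $x_t$ of the $x_t^j$ with weights proportional to $\beta_jw_t^j$. With $z_j=\frac{\beta_j}2g_t\cdot(x_t-x_t^j)\in[-\frac14,\frac14]$ we have
\[
w_{t+1}^j=w_t^je^{z_j-z_j^2}\le w_t^j(1+z_j),\qquad\sum_jw_t^jz_j=0.
\]
Thus $w_{T+1}^j\le J$, and so $R_T^{\beta_j}(u)\le\frac94V_{\beta_j}(G_T)+2\beta_j^{-1}\log J+\half\beta_j\eps b^2$.

If $\beta\ge\beta_J$, choose $\beta_j\in[\beta/2,\beta]$ and use $R_T^\beta\le R_T^{\beta_j}$ and $V_{\beta_j}\le2V_\beta$. If $\beta<\beta_J$, then $R_T^\beta(u)\le BT\le1/\beta$.
\end{proof}

\section{AdaDet $\Rightarrow$ Instance-Optimal Regression}\label{sec:opt}

Partition the coordinates into blocks, and let $\cK$ consist of the diagonal matrices that are constant on each block. Let $\cX$ be the unit ball of $\norm\cdot_{(r)}$, where $2<r\le\infty$. Blocks of size one give the $\ell_r$ ball. The case $r=\infty$ gives a product of Euclidean balls, whose radii can be changed by rescaling the features. With a single block this is an $\ell_2$ ball.

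We consider the losses $f_t(x)=\half(a_t\cdot x-y_t)^2$, where $|y_t|\le1$ and $|a_t\cdot x|\le1$ on $\cX$. Let $Z$ be the $T\times d$ matrix with rows $a_t$. Its fixed-design minimax regret is
\[
R^*(Z)=\inf\ \sup_{y\in[-1,1]^T}\ \E\Big[\sum_{t=1}^T\half(\hat y_t-y_t)^2-\min_{u\in\cX}\sum_{t=1}^T\half(a_t\cdot u-y_t)^2\Big].
\]
The infimum is over all randomized forecasters that know $Z$ and predict any real number $\hat y_t$ from $y_1,\dots,y_{t-1}$. Define also
\[
C(Z)=\inf_{A\in\cA}\big\{\log\det(I+ZA^{-1}Z\tr)+\norm A_q\big\}.
\]

\begin{theorem}\label{thm:opt}
There is a universal constant $c>0$ with the following property. For every such $\cX$ and every $\delta>0$, there is an algorithm that sees only the gradients and satisfies, for all $T$, $Z$, $y$ and $u\in\cX$,
\[
R_T(u)\le80\,C(Z)+\delta\le\frac{80}c\,R^*(Z)+\delta.
\]
\end{theorem}

The earlier bounds do not have this property. Take the cube $[-1,1]^d$ with $d=n^3$ and $n\ge2$. Let the features be $e_1$, repeated $n^2$ times, followed by $e_2/n,\dots,e_{n+1}/n$. Letting $A$ tend to $\diag(1,\frac1n,\dots,\frac1n,0,\dots,0)$ gives $C(Z)\le\log(1+n^2)+3=O(\log T)$. In contrast, for every $A\in\cone$ and $\lambda>0$,
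\[
Z\tr Z\bullet A^{-1}+\max_{u\in\cX}\norm u_A^2\ge2n,\qquad\lambda d+\log\det(I+Z\tr Z/\lambda)\ge n\log2.
\]
The first inequality follows from the first coordinate alone, and the second by distinguishing whether $\lambda\ge n^{-2}$. So the AdaGrad and ONS bounds for this design are $\Omega(\sqrt T)$, however they are tuned.

The first inequality of Theorem~\ref{thm:opt} follows from the previous section. Since $|a_t\cdot x-y_t|\le2$, the losses satisfy \eqref{eq:exp} with $\beta=\frac14$, and $G_T\preceq4Z\tr Z+\eps I$. Moreover,
\[
L_{1/4}(A^{-1},4Z\tr Z)=4\log\det(I+ZA^{-1}Z\tr).
\]
Apply Theorem~\ref{thm:trace} with $D=2$ if $r=\infty$, and Corollary~\ref{cor:tuned} otherwise. By \eqref{eq:eps}, the contribution of $\eps$ tends to zero with $\eps$, uniformly in $T$ and $Z$.

It remains to prove that $R^*(Z)\ge c\,C(Z)$. We do this for the cube and then reduce the general case to it. We do not optimize $c$.

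\subsection{The cube}

Let $\cX=[-1,1]^d$, so that $A=\diag(\alpha_1,\dots,\alpha_d)$ and $q=1$. We use two adversaries, one based on volume and one on local width. A similar division describes the minimax regret of Gaussian universal coding \citep{mourtada}. Here the fixed-point equation connects both quantities to $C(Z)$.

The second adversary draws uniformly random signs $y\in\{\pm1\}^T$. Every prediction then has expected loss at least $\frac12$, which gives the offset bound of \citet{rs},
\begin{equation}\label{eq:offset}
R^*(Z)\ge\E\max_{u\in\cX}\big\{y\cdot Zu-\half\norm{Zu}^2\big\}\ge0.
\end{equation}
In particular we may assume $Z\ne0$. Zero columns affect neither $R^*(Z)$ nor $C(Z)$, so we assume that all columns $z_1,\dots,z_d\in\R^T$ are nonzero. The objective in $C(Z)$ then tends to infinity when some $\alpha_i$ tends to $0$ or $\infty$, and it has a minimizer $A$.

Put $S=ZA^{-1}Z\tr=\sum_iz_iz_i\tr/\alpha_i$ and $N=I+S$, and let $\lambda_j$ be the eigenvalues of $S$. Differentiating in $\alpha_i$ gives
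\begin{equation}\label{eq:lewis}
\alpha_i=\norm{N^{-1/2}z_i},\qquad\text{and hence}\qquad k:=\Tr A=\Tr(N^{-1}S)=\sum_j\frac{\lambda_j}{1+\lambda_j}.
\end{equation}
Let $\omega=1201$, and call $\lambda_j$ \emph{large} if $1+\lambda_j>\omega$. Let $\cE$ be the span of the corresponding eigenvectors, $m=\dim\cE$, $Q$ the orthogonal projection onto $\cE$, and $Q^\perp=I-Q$. Set
\[
\Lambda=\sum_{\lambda_j\text{ large}}\log(1+\lambda_j)\ \ge\ m.
\]
The other eigenvalues satisfy $\log(1+\lambda)\le(1+\log\omega)\frac\lambda{1+\lambda}\le\frac{9\lambda}{1+\lambda}$. Therefore
\begin{equation}\label{eq:split}
C(Z)\le\Lambda+10k.
\end{equation}

\begin{lemma}\label{lem:vol}
$R^*(Z)\ge3\Lambda/32$.
\end{lemma}

\begin{proof}
We may assume $m\ge1$. We first bound the volume of the zonotope $Y=QZ[-\frac12,\frac12]^d\subset\cE$, by an estimate in the spirit of \citet{ball}. Let $w_i=(S|_\cE)^{-1/2}Qz_i/\sqrt{\alpha_i}$. Then $\sum_iw_iw_i\tr$ is the identity on $\cE$. Since $1/\lambda\le2/(1+\lambda)$ for large $\lambda$, \eqref{eq:lewis} gives $\norm{w_i}^2\le2\alpha_i$.

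For a set $J$ of $m$ indices, let $D_J=|\det(w_i)_{i\in J}|$. Hadamard's inequality gives $\prod_{i\in J}\sqrt{\alpha_i}\ge2^{-m/2}D_J$, and the Cauchy--Binet formula gives $\sum_JD_J^2=1$. By (F4),
\begin{equation}\label{eq:vol}
\vol(Y)=\prod_{\lambda_j\text{ large}}\sqrt{\lambda_j}\cdot\sum_JD_J\prod_{i\in J}\sqrt{\alpha_i}\ \ge\prod_{\lambda_j\text{ large}}\sqrt{\lambda_j/2}.
\end{equation}

Draw $\theta$ uniformly from $Y$, and let $u$ be the point of least norm in $[-\frac12,\frac12]^d$ with $QZu=\theta$. Given $\theta$, draw independent labels $y_t\in\{\pm1\}$ with means $\mu_t=a_t\cdot u\in[-\frac12,\frac12]$. Let $\hat\mu_t=\E[\mu_t\mid y_1,\dots,y_{t-1}]$. The expected regret of any forecaster against $u$ is
\[
\half\sum_t\E(\hat y_t-\mu_t)^2\ge\half\sum_t\E(\hat\mu_t-\mu_t)^2.
\]
The Kullback--Leibler divergence between signs of means $\mu_t$ and $\hat\mu_t$ is at most their $\chi^2$ divergence, $(\mu_t-\hat\mu_t)^2/(1-\hat\mu_t^2)\le\frac43(\mu_t-\hat\mu_t)^2$. The chain rule for mutual information thus gives $R^*(Z)\ge\frac38\,\mathrm I(\theta;y)$.

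Finally, $\E\norm{Qy-\theta}^2\le m$, because the covariance of $y$ given $\theta$ is at most the identity. By (F5), the differential entropy $h$ on $\cE$ satisfies $h(\theta\mid y)\le h(\theta-Qy)\le\frac m2\log(2\pi e)$. With \eqref{eq:vol},
\[
\mathrm I(\theta;y)\ge\frac12\sum_{\lambda_j\text{ large}}\log\frac{\lambda_j}{4\pi e}\ge\frac\Lambda4,
\]
since $\lambda/(4\pi e)\ge\sqrt{1+\lambda}$ for $\lambda\ge1200$.
\end{proof}

\begin{lemma}\label{lem:width}
If $\Lambda\le k/(400\omega)$, then $R^*(Z)\ge k/(64\omega)$.
\end{lemma}

\begin{proof}
Let $y$ be uniform on $\{\pm1\}^T$. Since $N\succeq I$ commutes with $Q$, \eqref{eq:lewis} gives
\[
\norm{Q^\perp z_i}\ge\norm{Q^\perp N^{-1/2}z_i}\ge\norm{Q^\perp N^{-1/2}z_i}^2/\alpha_i.
\]
The right sides sum to $\Tr(Q^\perp N^{-1}S)\ge k-m$. By (F6),
\begin{equation}\label{eq:global}
\E\max_{u\in\cX}y\cdot Q^\perp Zu=\sum_i\E|y\cdot Q^\perp z_i|\ge\frac{k-m}{\sqrt2}.
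\end{equation}

We now show that a constant fraction of this width is attained by vectors $Zu$ of length $O(\sqrt k)$. The matrix $N^{-1/2}ZA^{-1/2}$ has spectral norm at most one, so $\norm{N^{-1/2}Zu}^2\le u\tr Au\le k$ on $\cX$. Put $\rho=\sqrt{\omega k}$. Then $\norm{Q^\perp Zu}\le\rho$ on $\cX$, and $QZ\cX$ lies in an ellipsoid in $\cE$ with semi-axes $\sqrt{k(1+\lambda_j)}\ge\rho$.

Let $U\subset\cX$ be a maximal set whose images under $QZ$ are pairwise more than $\rho$ apart. The balls of radius $\rho/2$ around these images are disjoint and lie in the ellipsoid dilated by $3/2$. Comparing volumes,
\[
|U|\le\prod_{\lambda_j\text{ large}}3\sqrt{(1+\lambda_j)/\omega}\le e^{\Lambda/2}.
\]
By maximality, each $u\in\cX$ can be written as $u'+2v$, with $u'\in U$ and $v$ in
\[
\cX'=\{v\in\cX:\norm{QZv}\le\rho/2\}.
\]
Then $y\cdot Q^\perp Zu=y\cdot Q^\perp Zu'+2y\cdot Zv-2y\cdot QZv$. Let $W=\E\max_{v\in\cX'}y\cdot Zv$. From \eqref{eq:global}, (F6) and $\E\norm{Qy}\le\sqrt m$,
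\[
\frac{k-m}{\sqrt2}\le\rho\sqrt{2\log|U|}+2W+\rho\sqrt m\le2W+2\rho\sqrt\Lambda\le2W+\frac k{10}.
\]
As $m\le\Lambda\le k/400$, this gives $W\ge k/4$.

Every $v\in\cX'$ has $\norm{Zv}^2\le2\rho^2$. Restricting the maximum in \eqref{eq:offset} to $s\cX'$ with $s=1/(8\omega)$, we conclude that
\[
R^*(Z)\ge\frac{sk}4-s^2\omega k=\frac k{64\omega}.\qedhere
\]
\end{proof}

If $\Lambda\le k/(400\omega)$, then \eqref{eq:split} gives $C(Z)\le11k$ and we apply Lemma~\ref{lem:width}. Otherwise $C(Z)\le(1+4000\omega)\Lambda$ and we apply Lemma~\ref{lem:vol}. In both cases $R^*(Z)\ge c\,C(Z)$ for a universal $c>0$.

\subsection{Mixed-norm balls}

For general $\cX$ we find a box inside it that is equally hard, following the hardest-rectangle method of \citet{dlm}. Let $\mathcal B$ be the set of positive definite matrices that are block diagonal with respect to the partition. Let $\mathcal D$ be the compact convex set of block-diagonal $\Sigma\succeq0$ with $\norm{\Pi(\Sigma)}_p\le1$. Write $F(A)=\log\det(I+ZA^{-1}Z\tr)$. This function is convex, being a limit of the convex functions in the proof of Lemma~\ref{lem:fix}.

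For $A\in\mathcal B$, form $\bar A\in\cA$ by replacing each block with its largest eigenvalue times the identity. Then $F(\bar A)\le F(A)$. Also $\Sigma\bullet A\le\Pi(\Sigma)\bullet\bar A$, with equality when each block of $\Sigma$ is supported on a top eigenvector of the corresponding block of $A$. Hence $\max_{\Sigma\in\mathcal D}\Sigma\bullet A=\norm{\bar A}_q$. By (F7),
\[
C(Z)\le\inf_{A\in\mathcal B}\max_{\Sigma\in\mathcal D}\{F(A)+\Sigma\bullet A\}=\max_{\Sigma\in\mathcal D}\inf_{A\in\mathcal B}\{F(A)+\Sigma\bullet A\}.
\]

Orthogonal transformations within blocks preserve $\cX$, so we may assume that the maximizing $\Sigma$ is diagonal. Restrict the infimum to diagonal $A$ and rescale its entries, letting $\alpha_i\to\infty$ wherever $\Sigma_{ii}=0$. This shows that $C(Z)$ is at most the corresponding quantity for the cube and the design $Z\Sigma^{1/2}$.

The box $\Sigma^{1/2}[-1,1]^d$ lies in $\cX$, because its points satisfy $\Pi(uu\tr)\preceq\Pi(\Sigma)$. So the design $Z\Sigma^{1/2}$ is admissible for the cube, and its minimax regret there is at most $R^*(Z)$. The result for the cube now gives $R^*(Z)\ge c\,C(Z)$. This completes the proof of Theorem~\ref{thm:opt}.\qed

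\section{Brief Discussion}

AdaDet uses curvature where it is available and learns a structured regularizer for the remaining directions. Its gain over the AdaGrad bound requires either exp-concavity or a small value of $\sum_t(g_t\cdot(x_t-u))^2$. Theorem~\ref{thm:mono} uses no algebraic structure, so it applies to any further regular pair for which AdaReg is found to be monotone.

Our upper bounds hold for every space $\cK$ of Section~\ref{sec:struct}, but we proved a matching lower bound only for block-scalar matrices. We do not know the instance-optimal regret for matrix regression on Schatten balls, or on $\ell_r$ balls with $r<2$. It would also be useful to maintain the fixed point \eqref{eq:fixed} at the $O(d^2)$ cost of an ONS matrix update, since each step of our iteration inverts a $d\times d$ matrix.

\appendix
\section{Standard tools}\label{app}

\paragraph{Proof of Lemma~\ref{lem:btl}.}
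The claim is trivial for $T=0$. By induction and the choice of $H_{T-1}$,
\[
\sum_{t<T}\psi_t(H_t)\le\sum_{t<T}\psi_t(H_{T-1})\le\sum_{t<T}\psi_t(H_T).
\]
Add $\psi_T(H_T)$ to both ends.\qed

\paragraph{Proof of Lemma~\ref{lem:omd}.}
The optimality of $x_{t+1}$ gives
\begin{align*}
2g_t\cdot(x_{t+1}-u)&\le2(x_t-x_{t+1})\tr M_t(x_{t+1}-u)\\
&=\norm{x_t-u}^2_{M_t}-\norm{x_{t+1}-u}^2_{M_t}-\norm{x_t-x_{t+1}}^2_{M_t}.
\end{align*}
Add the inequality $2g_t\cdot(x_t-x_{t+1})\le\norm{g_t}^2_{M_t^{-1}}+\norm{x_t-x_{t+1}}^2_{M_t}$.\qed

\paragraph{Classical facts.}
In the first three items, $A,B\succeq0$.
\begin{enumerate}[label=(F\arabic*),itemsep=1pt]
\item The map $A\mapsto A^s$ is monotone for $0\le s\le1$ (L\"owner--Heinz; see \citealp{bhatia}).
\item The function $\Tr(A^q)$ is convex for $q\ge1$. For conjugate exponents, $A\bullet B\le\norm A_q\norm B_p$. If both are finite, then $A\bullet B\le\Tr(A^q)/q+\Tr(B^p)/p$, with equality at $A=B^{p-1}$ \citep{bhatia}.
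\item $\Tr((A+B)^q)\ge\Tr(A^q)+\Tr(B^q)$ for $q\ge1$ \citep{mccarthy}.
\item For $v_i\in\R^m$, the zonotope $\sum_i[-v_i/2,v_i/2]$ has volume $\sum_{|J|=m}|\det(v_i)_{i\in J}|$ \citep{shephard}.
\item A random vector $\xi\in\R^m$ with a density and $\E\norm\xi^2\le m$ has differential entropy at most $\frac m2\log(2\pi e)$ \citep{cover}.
\item For uniformly random signs $y$, $\E|y\cdot v|\ge\norm v/\sqrt2$ \citep{szarek}. For $n$ vectors $v_i$ of norm at most $\rho$, $\E\max_iy\cdot v_i\le\rho\sqrt{2\log n}$ \citep{massart}.
\item Let $\mathcal B$ be convex and let $\mathcal D$ be convex and compact. A continuous function on $\mathcal B\times\mathcal D$ that is convex in its first argument and concave in its second satisfies $\inf_{\mathcal B}\max_{\mathcal D}=\max_{\mathcal D}\inf_{\mathcal B}$ \citep{sion}.
\end{enumerate}

\end{document}
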